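\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\reals{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\Y{\mathcal{Y}}
\newcommand\Z{\mathcal{Z}}
\newcommand\inner[1]{\left\langle #1 \right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\title{Uniform convergence for learning to rank:\\ Are covering numbers needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tewari and Chaudhuri proved that linear ranking functions generalize at a rate
that depends only logarithmically on the length of document lists, provided the
loss is Lipschitz in the $\ell_\infty$ norm. The loss need not be convex. Their
proof uses covering numbers of linear classes, Dudley's entropy integral and
Rademacher complexity. We give a short proof that uses none of these. It
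combines Hoeffding's lemma with a telescoping sum of Gaussian averages of the
loss, and it yields a slightly sharper bound with small explicit constants. The
method also recovers their bounds for $\ell_1$ regularization and for smooth
losses.
\end{abstract}

\section{Introduction}

In query-level learning to rank, each of $n$ training examples is a query with a
list of $m$ documents and their relevance labels. A ranking function scores the
documents, and it is usually trained by minimizing a surrogate loss that depends
on all $m$ scores jointly. Since lists can be long, it matters how the gap
between expected and empirical loss grows with $m$.

For linear scoring functions, \citet{chapelle2010} bounded this gap by a
quantity of order $\sqrt{m/n}$. \citet{tewari2015} showed that the factor
$\sqrt m$ can be replaced by logarithmic factors if the Lipschitz constant of
the loss is measured in the $\ell_\infty$ norm. Their main result (Theorem~9
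there) is a uniform convergence bound that allows non-convex losses and applies
to empirical risk minimization (ERM). Its proof views the sample as $mn$ feature
vectors and then calls on three results: a covering number bound for linear
classes \citep{zhang2002}, a refined form of Dudley's entropy integral, and the
generalization bound in terms of Rademacher complexity. Later analyses of
$\ell_\infty$-Lipschitz losses \citep{lei2019,foster2019,reeve2020} reach other
function classes, but they too pass through covering numbers. An early version
of the paper raised the possibility that bypassing covering numbers would save
logarithmic factors \citep{tewari2014}. We know of no earlier proof of the
theorem that bypasses them.

\begin{table}[t]
\caption{What the two proofs of the main theorem use. The last row gives the
logarithmic factor that multiplies $1/\sqrt n$, up to constants, when all
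parameters other than $m$ and $n$ are fixed.}
\label{tab:comparison}
\begin{center}
\small
\begin{tabular}{lll}
\hline
Task & \citet{tewari2015} & This paper \\
\hline
Uniformity over predictors & Zhang's covering number bound & Shifting a Gaussian, Jensen's inequality \\
Dependence on $m$ & Covers on $mn$ points & Maximum of $m$ Gaussians \\
Combining scales & Refined Dudley integral & A sum of $O(\log n)$ equal bounds \\
From sample to population & Symmetrization, bounded differences & No separate step \\
\hline
Logarithmic factor & $\sqrt{\log(mn)}\,\log n$ & $\sqrt{\log(2m)}\,\log n$ \\
\hline
\end{tabular}
\end{center}
\end{table}

Our main contribution (Theorem~\ref{thm:main}) is such a proof. Averaging the
loss over a Gaussian perturbation of the weights with standard deviation
$\sigma$ changes it by an amount proportional to $\sigma$
(Lemma~\ref{lem:bias}). The same average of \emph{any} bounded function
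generalizes uniformly, with error proportional to its range divided by
$\sigma\sqrt n$ (Lemma~\ref{lem:gap}). We apply the second fact to the
approximation error in the first, and $\sigma$ cancels.
Table~\ref{tab:comparison} compares the ingredients with those of the original
proof. Our second contribution is to derive the two extensions of
\citet{tewari2015} along the same lines: high-dimensional features
(Theorem~\ref{thm:l1}) and optimistic rates for smooth losses
(Theorem~\ref{thm:smooth}). The extensions are proved in the appendix, and the
main theorem does not depend on them.

The individual ideas are not new. Lemma~\ref{lem:gap} is a standard PAC-Bayesian
bound \citep{mcallester1999,catoni2007} with the Gaussian prior and posterior of
\citet{langford2002}; we include its proof. \citet{mcallester2007} used Gaussian
perturbations in the same spirit for structured outputs. Changes of measure were
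combined with chaining by \citet{audibert2007}, \citet{asadi2018} and
\citet{clerico2022}. The closest method to ours is the stochastic chaining of
\citet{zhou2022}. They replace nets by noisy copies of the output of an
algorithm, including Gaussian copies with halving variances, and bound its
expected generalization error by mutual information terms. Our proof can be read
as a uniform, high-probability argument of that kind, arranged so that every
increment is the average of a bounded function. The dyadic decomposition that
achieves this is familiar from Littlewood--Paley theory \citep{stein1970}, and
the Gaussian shift also drives the classical proof of the dual Sudakov
inequality \citep[Section~3.3]{ledoux1991}. Finally, \citet{lemire2026} split a
smooth loss into its Gaussian average and a remainder at a single scale, and
control the remainder by Rademacher complexity.

\section{Preliminaries}
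\label{sec:prelim}

We keep the setting of \citet{tewari2015}. An example is a pair $z=(X,y)\in\Z$,
where the rows $X_1,\ldots,X_m$ of $X\in\reals^{m\times d}$ are feature vectors
with $\|X_j\|_2\le R_X$, and $y\in\Y$ holds the relevance labels. A weight
vector $w$ produces the scores $Xw$. We identify scoring functions with their
weights and write $\F_2=\{w\in\reals^d:\|w\|_2\le W_2\}$. A measurable loss
$\phi:\reals^m\times\Y\to\reals_+$ has Lipschitz constant $G_\phi$ w.r.t.\
$\|\cdot\|_\infty$ if
\[
|\phi(s,y)-\phi(s',y)|\le G_\phi\|s-s'\|_\infty\qquad\text{for all }s,s',y .
\]
It is bounded by $B$ over $\F_2$ if $\phi(Xw,y)\le B$ for all $w\in\F_2$ and
$(X,y)\in\Z$. All these constants are positive, and $\log$ is the natural
logarithm. Given iid copies $Z_i=(X^{(i)},y^{(i)})$ of a random example
$Z=(X,y)$, let
\[
L_\phi(w)=\E\,\phi(Xw,y),\qquad
\hat L_\phi(w)=\frac1n\sum_{i=1}^n\phi(X^{(i)}w,y^{(i)}),
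\]
and let $w^\star$ and $\hat w$ be their respective minimizers over the class
under discussion. The \emph{gap} of a bounded measurable function $h(w,z)$ is
\[
\Gamma h(w):=\E\,h(w,Z)-\frac1n\sum_{i=1}^n h(w,Z_i).
\]
It is linear in $h$.

We use two textbook facts \citep[Chapter~2]{boucheron2013}. The first is
Hoeffding's lemma: a random variable $\xi$ with values in an interval of length
$c$ satisfies $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2c^2/8}$ for all real
$\lambda$. So if $h$ takes values in such an interval, then for each fixed $w$,
by independence,
\begin{equation}\label{eq:hoeffding}
\E\,e^{\lambda\Gamma h(w)}\le e^{\lambda^2c^2/(8n)} .
\end{equation}
In particular, each of $\pm\Gamma h(w)$ exceeds $c\sqrt{x/(2n)}$ with
probability at most $e^{-x}$ (Hoeffding's inequality). The second fact is that
if $\E e^{\lambda\xi_j}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$ and
$j=1,\ldots,m$, then
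\begin{equation}\label{eq:max}
\E\max_{j\le m}|\xi_j|\le\tau\sqrt{2\log(2m)} .
\end{equation}
Indeed, Jensen's inequality gives
$e^{\lambda\E\max_j|\xi_j|}\le\sum_j\E(e^{\lambda\xi_j}+e^{-\lambda\xi_j})
\le2me^{\lambda^2\tau^2/2}$, and one takes $\lambda=\sqrt{2\log(2m)}/\tau$.

\section{Application to Specific Losses}

Before the proof, we record what Theorem~\ref{thm:main} says about the two
leading examples of \citet{tewari2015}. Write $P_j(s)=e^{s_j}/\sum_ie^{s_i}$.
Each bound below holds for all $w\in\F_2$ at once with probability at least
$1-\delta$.

\subsection{Application to ListNet}

The ListNet loss \citep{cao2007} is $\phi(s,y)=-\sum_jP_j(y)\log P_j(s)$. Its
gradient $P(s)-P(y)$ has $\ell_1$ norm at most $2$, and
$-\log P_j(s)\le\log m+2\|s\|_\infty$. Hence we can take $G_\phi=2$ and
$B=\log m+2W_2R_X$, which gives
\[
L_\phi(w)-\hat L_\phi(w)\le4\log_2(8n)\,W_2R_X\sqrt{\frac{\log(2m)}{n}}
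+(\log m+2W_2R_X)\sqrt{\frac{\log(2/\delta)}{n}} .
\]

\subsection{Application to Smoothed DCG@1}

This non-convex surrogate \citep{chapelle2010} is
$\phi(s,y)=\sum_j\gamma_jP_j(s/\theta)$, with a smoothing parameter $\theta>0$
and gains $\gamma_j=2^{y_j}-1\in[0,\gamma]$. Its $j$th partial derivative is
$P_j(s/\theta)(\gamma_j-\phi(s,y))/\theta$. Hence we can take
$G_\phi=\gamma/\theta$ and $B=\gamma$, which gives
\[
L_\phi(w)-\hat L_\phi(w)\le\frac{2\gamma}{\theta}\log_2(8n)\,W_2R_X
\sqrt{\frac{\log(2m)}{n}}+\gamma\sqrt{\frac{\log(2/\delta)}{n}} .
\]

\section{What Can Replace a Cover?}
\label{sec:smoothing}

A cover approximates the loss at $w$ by the loss at a nearby point of a finite
set. We approximate it by an average over nearby points instead. Let $g$ be a
standard Gaussian vector in $\reals^d$, independent of the sample. For $a>0$
define
\[
S_ah(w,z):=\E_g\,h(w+\sigma_ag,z),\qquad\sigma_a:=\frac{W_2}{\sqrt{2a}} .
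\]
Variances of independent Gaussians add, so
\begin{equation}\label{eq:semigroup}
S_{2a}S_{2a}=S_a .
\end{equation}
The perturbed weights may leave $\F_2$, so we work with the clipped loss
\[
f(w,z):=\min\{\phi(Xw,y),B\},\qquad w\in\reals^d .
\]
It takes values in $[0,B]$. If $\phi$ is bounded by $B$ over $\F_2$, then
$\Gamma f=L_\phi-\hat L_\phi$ on $\F_2$.

The first lemma says that averaging changes the loss very little. This is the
only place where the Lipschitz assumption and the list length enter.

\begin{lemma}\label{lem:bias}
Let $\phi$ have Lipschitz constant $G_\phi$ w.r.t.\ $\|\cdot\|_\infty$, and put
$\kappa:=G_\phi W_2R_X\sqrt{\log(2m)}$. Then $|f-S_af|\le\kappa/\sqrt a$ on all
of $\reals^d\times\Z$.
\end{lemma}
\begin{proof}
Clipping does not increase the Lipschitz constant, and each coordinate of $Xg$
is a centered Gaussian with variance at most $R_X^2$. By \eqref{eq:max},
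\[
|f-S_af|\le G_\phi\sigma_a\,\E_g\|Xg\|_\infty
\le G_\phi\sigma_aR_X\sqrt{2\log(2m)}=\kappa/\sqrt a .\qedhere
\]
\end{proof}

The second lemma says that an averaged function has a small gap on the whole
ball. No regularity is required.

\begin{lemma}\label{lem:gap}
Let $h$ be a measurable function on $\reals^d\times\Z$ with values in an
interval of length $c>0$, and let $a>0$. With probability at least $1-e^{-a}$,
\[
\forall w\in\F_2,\quad\Gamma S_ah(w)\le c\sqrt{a/n} .
\]
\end{lemma}
\begin{proof}
Let $F:\reals^d\to\reals$ be bounded and measurable, let $w\in\F_2$, and put
$v=w/\sigma_a$, so that $\|v\|_2^2/2\le a$. The substitution $g\mapsto g+v$ in
the Gaussian integral, followed by Jensen's inequality, gives
\begin{equation}\label{eq:shift}
\E_g\,e^{F(\sigma_ag)}
=\E_g\,e^{F(w+\sigma_ag)-\inner{v,g}-\|v\|_2^2/2}
\ge\exp\bigl(\E_gF(w+\sigma_ag)-a\bigr).
\end{equation}
Take $F=\lambda\Gamma h$ with $\lambda=4\sqrt{an}/c$. By Fubini's theorem the
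right side is $\exp(\lambda\Gamma S_ah(w)-a)$. The left side does not depend on
$w$, and by \eqref{eq:hoeffding} its expectation over the sample is at most
$e^{2a}$. By Markov's inequality it is at most $e^{3a}$ with probability at
least $1-e^{-a}$. On this event,
$\Gamma S_ah(w)\le4a/\lambda=c\sqrt{a/n}$ for every $w\in\F_2$.
\end{proof}

Using each lemma once, with $h=f$, gives
$\Gamma f\le2\kappa/\sqrt a+B\sqrt{a/n}$. The dependence on $m$ is already
logarithmic, but the best choice of $a$ yields only the rate $n^{-1/4}$. The
next section repairs this by applying Lemma~\ref{lem:gap} to $h=f-S_af$ as well.

\section{Bounds for Non-convex Losses}
\label{sec:main}

We can now prove Theorem~9 of \citet{tewari2015}, with explicit factors in place
of its $\tilde O$ notation.

\begin{theorem}\label{thm:main}
Let $\phi$ have Lipschitz constant $G_\phi$ w.r.t.\ $\|\cdot\|_\infty$ and be
bounded by $B$ over $\F_2$. Let $\delta\in(0,1)$. With probability at least
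$1-\delta$,
\[
\forall w\in\F_2,\quad L_\phi(w)\le\hat L_\phi(w)
+2\log_2(8n)\,G_\phi W_2R_X\sqrt{\frac{\log(2m)}{n}}
+B\sqrt{\frac{\log(2/\delta)}{n}} .
\]
Consequently, with probability at least $1-2\delta$,
\[
L_\phi(\hat w)\le L_\phi(w^\star)
+2\log_2(8n)\,G_\phi W_2R_X\sqrt{\frac{\log(2m)}{n}}
+2B\sqrt{\frac{\log(2/\delta)}{n}} .
\]
\end{theorem}
\begin{proof}
Let $a_0=\log(2/\delta)$ and $a_k=2^ka_0$, and let $K\ge0$ be the least integer
with $a_K\ge n$. Since $a_0>1/2$, we have $K+1\le\log_2(8n)$. Put
$h_k=f-S_{a_k}f$. By \eqref{eq:semigroup},
$S_{a_k}h_k=S_{a_k}f-S_{a_{k-1}}f$ for $k\ge1$, so
\begin{equation}\label{eq:telescope}
f=S_{a_0}f+\sum_{k=1}^KS_{a_k}h_k+h_K .
\end{equation}
We know that $0\le f\le B$, and $|h_k|\le\kappa/\sqrt{a_k}$ by
Lemma~\ref{lem:bias}. Lemma~\ref{lem:gap} therefore shows that, outside an event
of probability at most $\sum_{k\ge0}e^{-a_k}\le\sum_{j\ge1}(\delta/2)^j\le\delta$,
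every $w\in\F_2$ satisfies
\[
\Gamma S_{a_0}f(w)\le B\sqrt{\frac{a_0}{n}},\qquad
\Gamma S_{a_k}h_k(w)\le\frac{2\kappa}{\sqrt{a_k}}\sqrt{\frac{a_k}{n}}
=\frac{2\kappa}{\sqrt n}\quad(1\le k\le K).
\]
Also $\Gamma h_K\le2\kappa/\sqrt n$ always, because $|h_K|\le\kappa/\sqrt n$.
Adding these bounds according to \eqref{eq:telescope} gives
\begin{equation}\label{eq:general}
\forall w\in\F_2,\quad L_\phi(w)-\hat L_\phi(w)
\le\frac{2(K+1)\kappa}{\sqrt n}+B\sqrt{\frac{a_0}{n}},
\end{equation}
which proves the first claim. For the second, Hoeffding's inequality at the
fixed point $w^\star$ gives
$\hat L_\phi(\hat w)\le\hat L_\phi(w^\star)\le L_\phi(w^\star)
+B\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. Combine this
with the first claim at $w=\hat w$.
\end{proof}

Nothing is lost in the factors that the original statement hides. They come from
Corollary~8 of \citet{tewari2015}, which bounds the Rademacher complexity by
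$10\rho'\log(6B/(5\rho'))$ with $\rho'=G_\phi W_2R_X\sqrt{\log_2(3mn)/n}$. Put
$\rho=\kappa/\sqrt n<\rho'$, and assume $\rho\le B$, since otherwise the gap is
trivially at most $\rho$. The proof of \eqref{eq:general} works for any
$a_0\ge\log(2/\delta)$. Choosing $a_0=\max\{\log(2/\delta),\kappa^2/B^2\}$ makes
$K\le1+2\log_2(B/\rho)$ and bounds the gap by
\[
\rho\Bigl(5+4\log_2\frac B\rho\Bigr)+B\sqrt{\frac{\log(2/\delta)}{n}} .
\]
This has the same form as the original bound, with $\log(2m)$ in place of
$\log_2(3mn)$. The original confidence term is written with $\log(1/\delta)$,
which is within a factor $2$ of $\log(2/\delta)$ when $\delta\le1/2$.
Appendix~\ref{app:delta} covers larger $\delta$ for completeness.

\section{Extensions}

The same telescoping gives the two further results of \citet{tewari2015},
Theorems~12 and~17 there.

\subsection{High-dimensional features}

Let $\F_1=\{w:\|w\|_1\le W_1\}$, and assume $\|X_j\|_\infty\le\bar R_X$ in place
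of the Euclidean bound on the rows. We now perturb $w$ by replacing it with an
average of random vertices of $\F_1$, which is Maurey's sampling device
\citep{pisier1981}. A union bound takes the place of Lemma~\ref{lem:gap}, and
discarding half of the sampled vertices takes the place of
\eqref{eq:semigroup}.

\begin{theorem}\label{thm:l1}
Let $\phi$ have Lipschitz constant $G_\phi$ w.r.t.\ $\|\cdot\|_\infty$ and be
bounded by $B$ over $\F_1$. For $\delta\in(0,1)$ put
\[
\epsilon=4\log_2(8n)\,G_\phi W_1\bar R_X\sqrt{\frac{\log(2m)\log(2d)}{n}}
+3B\sqrt{\frac{\log(3/\delta)}{n}} .
\]
With probability at least $1-\delta$, we have
$L_\phi(w)\le\hat L_\phi(w)+\epsilon$ for all $w\in\F_1$. With probability at
least $1-2\delta$, we have $L_\phi(\hat w)\le L_\phi(w^\star)+2\epsilon$.
\end{theorem}

\subsection{Smooth losses}

We return to $\F_2$. A differentiable loss has smoothness constant $H_\phi$
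w.r.t.\ $\|\cdot\|_\infty$ if
\[
\|\nabla_s\phi(s,y)-\nabla_s\phi(s',y)\|_1\le H_\phi\|s-s'\|_\infty
\qquad\text{for all }s,s',y .
\]
For such a loss $\sqrt\phi$ is Lipschitz, a form of the self-bounding property
used by \citet{srebro2010}; see also \citet{zhou2023}. The terms of the
telescoping sum can then be made small wherever the loss is small. A
second-moment version of Lemma~\ref{lem:gap} turns this into an optimistic rate,
without local Rademacher complexities.

\begin{theorem}\label{thm:smooth}
Let $\phi$ have smoothness constant $H_\phi$ w.r.t.\ $\|\cdot\|_\infty$ and be
bounded by $B$ over $\F_2$. For $\delta\in(0,1)$ put
\[
D=H_\phi W_2^2R_X^2\log(2mn)+B\log(3n/\delta),\qquad
\epsilon=33\log_2(8n)\sqrt{D/n} .
\]
With probability at least $1-\delta$,
\[
\forall w\in\F_2,\quad
L_\phi(w)\le\hat L_\phi(w)+\epsilon\sqrt{L_\phi(w)}+\epsilon^2 .
\]
With probability at least $1-2\delta$, we have
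$L_\phi(\hat w)\le L_\phi(w^\star)+4\epsilon\sqrt{L_\phi(w^\star)}+5\epsilon^2$.
\end{theorem}

\section{Conclusion}

The generalization bounds of \citet{tewari2015} for non-convex losses can be
proved without covering numbers or Rademacher complexity. The proof also shows
why the list length has so little effect: $m$ enters only through the expected
maximum of $m$ Gaussian variables.

Linearity of the scores was used only in Lemma~\ref{lem:bias}. The proof of
Theorem~\ref{thm:main} therefore applies to any bounded loss, parameterized by a
Euclidean ball, that satisfies the conclusion of that lemma for some $\kappa$.
We have not determined how much of the remaining factor $\log n$, which counts
the scales in \eqref{eq:telescope}, is necessary.

\appendix

\section{Proof of Theorem~\ref{thm:l1}}

\begin{proof}
Write $M=G_\phi W_1\bar R_X$, $\rho_1=M\sqrt{\log(2m)\log(2d)/n}$ and
$b_N=M\sqrt{2\log(2m)/N}$. Let $f$ be the clipped loss and put
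$\tilde f(w,z)=f(w,z)-f(0,z)$, so that $|\tilde f|\le\min\{B,M\}$ on $\F_1$. Let
$V$ be the set of the $2d$ vertices of $\F_1$. For each $w\in\F_1$, fix a
distribution $\mu_w$ on $V$ with mean $w$. For $v=(v_1,\ldots,v_N)\in V^N$,
write $\bar v=\frac1N\sum_iv_i$ and $f_N(v,z)=\tilde f(\bar v,z)$. For a
function $h$ on $V^N\times\Z$, put
\[
A_Nh(w,z)=\E_{v\sim\mu_w^{\otimes N}}\,h(v,z).
\]

We first bound the approximation errors. If $v_1,\ldots,v_N$ are independent
random elements of $V$, not necessarily identically distributed, then
$|\inner{X_j,v_i}|\le W_1\bar R_X$. Hoeffding's lemma and \eqref{eq:max} give
\begin{equation}\label{eq:maurey}
G_\phi\,\E\|X(\bar v-\E\bar v)\|_\infty\le b_N .
\end{equation}
Hence $|\tilde f-A_Nf_N|\le b_N$ on $\F_1$. Next, given $v\in V^{2N}$, let
$v'\in V^N$ keep one entry from each pair $(v_{2i-1},v_{2i})$, chosen by
independent fair coins, and define
\[
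h_{2N}(v,z)=f_{2N}(v,z)-\E_{v'}f_N(v',z).
\]
The average of the entries of $v'$ has expectation $\bar v$, so
\eqref{eq:maurey} gives $|h_{2N}|\le b_N$ for every $v$. If
$v\sim\mu_w^{\otimes2N}$ then $v'\sim\mu_w^{\otimes N}$, so
$A_{2N}h_{2N}=A_{2N}f_{2N}-A_Nf_N$.

We next bound the gaps. Suppose $|h|\le b$ on $V^N\times\Z$. Apply Hoeffding's
inequality with $x=2N\log(2d)$ at each of the $(2d)^N$ points of $V^N$, and
average over $v$. With probability at least $1-(2d)^{-N}$,
\begin{equation}\label{eq:union}
\forall w\in\F_1,\quad\Gamma A_Nh(w)\le2b\sqrt{N\log(2d)/n} .
\end{equation}

Now let $N_0=\lceil\log(3/\delta)/\log(2d)\rceil$, $N_k=2^kN_0$ and
$K=\lceil\log_2n\rceil$. On $\F_1$ we have
\[
f=f(0,\cdot)+A_{N_0}f_{N_0}+\sum_{k=1}^KA_{N_k}h_{N_k}
+(\tilde f-A_{N_K}f_{N_K}).
\]
By Hoeffding's inequality, the first term has gap at most
$B\sqrt{\log(3/\delta)/n}$ with probability at least $1-\delta/3$. By
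\eqref{eq:union}, the second has gap at most
\[
2\min\{B,M\}\sqrt{\frac{\log(3/\delta)+\log(2d)}{n}}
\le2B\sqrt{\frac{\log(3/\delta)}{n}}+4\rho_1,
\]
and the $k$th summand has gap at most
$2b_{N_{k-1}}\sqrt{N_k\log(2d)/n}=4\rho_1$. The last term always has gap at most
$2b_{N_K}\le4\rho_1$, since $N_K\ge n$ and $\log(2d)\ge1/2$. The total failure
probability is at most $\delta/3+\sum_{k\ge0}(\delta/3)^{2^k}\le\delta$. As
$K+2\le\log_2(8n)$, the first claim follows. The second follows from Hoeffding's
inequality at $w^\star$, as in Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}

Write $\Sigma h(w)=\E\,h(w,Z)+\frac1n\sum_ih(w,Z_i)$. The following variant of
Lemma~\ref{lem:gap} uses a self-normalized exponential inequality of the kind
found in \citet{bercu2008}.

\begin{lemma}\label{lem:variance}
Let $h$ be bounded and measurable on $\reals^d\times\Z$, and let $a,\lambda>0$.
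With probability at least $1-e^{-a}$,
\[
\forall w\in\F_2,\quad
\Gamma S_ah(w)\le\frac\lambda2\,\Sigma S_a(h^2)(w)+\frac{2a}{\lambda n} .
\]
\end{lemma}
\begin{proof}
For real $x$ we have $e^{x-x^2/2}\le(1-x+x^2/2)^{-1}\le1+x+x^2/2$. The second
inequality holds because the two quadratics are positive and have product
$1+x^4/4$. Taking $x=-\lambda\xi$ with $\xi=h(u,Z)$ for a fixed $u$, we get
\[
\E\,e^{-\lambda\xi-\lambda^2\xi^2/2}\le1-\lambda\E\xi+\lambda^2\E\xi^2/2
\le e^{-\lambda\E\xi+\lambda^2\E\xi^2/2}.
\]
By independence, $F=n\bigl(\lambda\Gamma h-\frac{\lambda^2}{2}\Sigma(h^2)\bigr)$
satisfies $\E e^{F(u)}\le1$ for every $u$. By Markov's inequality,
$\E_ge^{F(\sigma_ag)}\le e^a$ with probability at least $1-e^{-a}$. On this
event, \eqref{eq:shift} gives $\E_gF(w+\sigma_ag)\le2a$ for all $w\in\F_2$,
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{The square root is Lipschitz.} Suppress $y$. By smoothness, for all real
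$t$,
\[
0\le\phi(s+tv)\le\phi(s)+t\inner{\nabla\phi(s),v}
+\tfrac12H_\phi t^2\|v\|_\infty^2 .
\]
The quadratic on the right has non-positive discriminant, so
$\inner{\nabla\phi(s),v}^2\le2H_\phi\phi(s)\|v\|_\infty^2$. Setting $t=1$ now
gives $\sqrt{\phi(s+v)}\le\sqrt{\phi(s)}+\sqrt{H_\phi/2}\,\|v\|_\infty$. Thus
$\psi=\sqrt f$ satisfies
$|\psi(u,z)-\psi(w,z)|\le\sqrt{H_\phi/2}\,\|X(u-w)\|_\infty$.

\emph{The decomposition.} Let $C=H_\phi W_2^2R_X^2\log(2mn)$ and
$a_0=\log(3n/\delta)>1$, so that $D=C+Ba_0$. If $a_0\ge n$, then
$\epsilon^2\ge B$ and both claims are trivial. Otherwise let $a_k=2^ka_0$, and
let $K$ be the least integer with $a_K\ge n$. Then $a_K<2n$ and
$K+2\le\log_2(8n)$. Define
\[
c_k=\sqrt{C/a_k},\qquad f_k=(\psi-c_k)_+^2,\qquad h_0=f_0,\qquad
h_k=f_k-S_{a_k}f_{k-1}\quad(k\ge1).
\]
By \eqref{eq:semigroup},
\begin{equation}\label{eq:telescope2}
f=\sum_{k=0}^KS_{a_k}h_k+(f-S_{a_K}f_K).
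\end{equation}

\emph{Second moments.} Fix $w$, $z$ and $0\le k\le K$, suppress $z$, and put
$u=w+\sigma_{a_k}g$. The Gaussian tail bound
$\mathbb{P}(\|Xg\|_\infty>t)\le2me^{-t^2/(2R_X^2)}$ shows that
$|\psi(u)-\psi(w)|\le c_k$, except with probability at most
$2m(2mn)^{-2}\le1/(na_k)$. When this inequality holds,
$\psi(w)-2c_k\le(\psi(u)-c_k)_+\le\psi(w)$, and therefore
$0\le f(w)-f_k(u)\le4c_k\psi(w)$. In all cases $f$ and $f_k$ lie in $[0,B]$.
With $U=D(f+D/n)$, and using $B\le D$, we obtain
\begin{align*}
e_k:=\E_g\bigl(f_k(u)-f(w)\bigr)^2
&\le\frac{16Cf(w)}{a_k}+\frac{B^2}{na_k}\le\frac{16U(w)}{a_k},\\
S_{a_0}(h_0^2)(w)&\le Bf(w)+\frac{B^2}{na_0}\le\frac{U(w)}{a_0}.
\end{align*}
For $k\ge1$, let $u'=u+\sigma_{a_k}g'$, where $g'$ is an independent copy of
$g$. Then $u'$ has the law of $w+\sigma_{a_{k-1}}g$, and Jensen's inequality
gives
\[
S_{a_k}(h_k^2)(w)\le\E_{g,g'}\bigl(f_k(u)-f_{k-1}(u')\bigr)^2
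\le2e_k+2e_{k-1}\le\frac{96U(w)}{a_k}.
\]
So $S_{a_k}(h_k^2)\le96U/a_k$ for all $0\le k\le K$. Moreover,
$|f-S_{a_K}f_K|\le\sqrt{e_K}\le4\sqrt{U/n}$.

\emph{Summing the gaps.} Apply Lemma~\ref{lem:variance} with $h=h_k$, $a=a_k$
and $\lambda=a_k/(6D\sqrt j)$, for all integers $0\le k\le K$ and
$1\le j\le2n$. The total failure probability is at most
$2n/(e^{a_0}-1)\le\delta$. On the complementary event, fix $w\in\F_2$. We may
assume $\hat L_\phi(w)\le L_\phi(w)$. Put $r=L_\phi(w)+D/n$, so that the
expected and the empirical mean of $U(w,\cdot)$ are both at most $Dr$. Since
$1\le nr/D\le n+1$, the integer $j=\lceil nr/D\rceil$ is at most $2n$ and
satisfies $nr/D\le j\le2nr/D$. With this $j$,
\[
\Gamma S_{a_k}h_k(w)\le\frac{16r}{\sqrt j}+\frac{12D\sqrt j}{n}
\le33\sqrt{\frac{Dr}{n}}\qquad(0\le k\le K).
\]
By Jensen's inequality, the last term of \eqref{eq:telescope2} has gap at most
$8\sqrt{Dr/n}$. Hence
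\[
\Gamma f(w)\le33(K+2)\sqrt{Dr/n}\le\epsilon\sqrt r
\le\epsilon\sqrt{L_\phi(w)}+\epsilon^2,
\]
which is the first claim.

\emph{The bound for ERM.} Bernstein's inequality
\citep[Chapter~2]{boucheron2013} implies that an average of $n$ iid
$[0,B]$-valued variables with mean $\mu$ is at most
$\mu+\sqrt{2B\mu\log(1/\delta)/n}+B\log(1/\delta)/n$ with probability at least
$1-\delta$. Writing $L^\star=L_\phi(w^\star)$, we get
$\hat L_\phi(\hat w)\le\hat L_\phi(w^\star)
\le L^\star+\epsilon\sqrt{L^\star}+\epsilon^2$. Together with the first claim,
this shows that with probability at least $1-2\delta$ the excess risk
$x=L_\phi(\hat w)-L^\star\ge0$ satisfies
\[
x\le\epsilon\sqrt x+2\epsilon\sqrt{L^\star}+2\epsilon^2
\le\frac x2+2\epsilon\sqrt{L^\star}+\frac52\epsilon^2 .
\]
Rearranging proves the second claim.
\end{proof}

\section{The Confidence Term for $\delta$ Close to One}
\label{app:delta}

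Theorem~\ref{thm:main} also yields a bound with $\log(1/\delta)$ for every
$\delta\in(0,1)$. Let $M=G_\phi W_2R_X$ and
$\phi'(s,y)=(\phi(s,y)-\phi(0,y)+M)_+$. This loss has Lipschitz constant
$G_\phi$ and is bounded by $2M$ over $\F_2$, where the positive part has no
effect. On $\F_2$, the gaps of $\phi$ and $\phi'$ therefore differ by a centered
random variable that does not depend on $w$. Applying Theorem~\ref{thm:main} to
$\phi'$ and integrating the tail, with $\int_0^\infty2e^{-t^2}dt\le2$, shows
that $\Phi=\sup_{w\in\F_2}(L_\phi(w)-\hat L_\phi(w))$ satisfies
\[
\E\,\Phi\le\frac{2\log_2(8n)\,\kappa+4M}{\sqrt n}.
\]
Replacing one example changes $\Phi$ by at most $B/n$. The bounded differences
inequality \citep[Chapter~6]{boucheron2013} states that such a function of $n$
independent variables satisfies $\Phi\le\E\,\Phi+B\sqrt{\log(1/\delta)/(2n)}$
with probability at least $1-\delta$. The bound for ERM follows as before.

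\end{document}
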